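# RIGIDITY OF GENERALIZED CONVEXITIES FOR VARIATIONAL AND CONTROL FUNCTIONALS, WITH APPLICATIONS TO MATHEMATICAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Quasi-convex programming goes back to K. J. Arrow and A. C. Enthoven [2], and pseudo-convex functions to O. L. Mangasarian [9]. S. Tagawa [12] carried both theories over to linear topological spaces. For functions differentiable in the sense of Neustadt he obtained the hierarchy

$$\text{convex}\ \Rightarrow\ \text{pseudo-convex}\ \Rightarrow\ \text{strictly quasi-convex}\ \Rightarrow\ \text{quasi-convex},$$

and he proved a sufficiency theorem for programs with a pseudo-convex objective. None of these implications can be reversed in general. Nor need a quasi-convex function be an increasing transform of a convex one (B. de Finetti [7]). However, a principal reason for working in infinite dimension is to treat the integrals of the calculus of variations and of optimal control, and generalized convexity of such integrals has become a common hypothesis (see, for instance, [3]). In this paper we determine what this hypothesis amounts to for two broad classes of functionals.

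We consider functionals $f(u)=\Phi(u)+\int_\Omega L(x,Su,Pu)\,dx$, where $\Omega\subset R^n$ and the data are locally Lipschitz. In the variational case, $u$ is of class $C^k$, $Pu$ consists of its derivatives of order $k$, and $Su$ of those of lower order. In the control case, $Pu=u$ is a bounded control and $Su$ is the state, which may depend nonlinearly on $u$. Both $S$ and $\Phi$ are assumed continuous under weak convergence. We call $f$ *regular* if, for $x$ in some ball, $L$ is strictly convex along one fixed admissible direction of its last variable. Precise definitions are in Section 2. For regular $f$ we prove the following.

(I) If $f$ is quasi-convex on an open convex set, then it is differentiable in the sense of Neustadt and pseudo-convex there. Thus the last three classes of the hierarchy coincide.

(II) Suppose that $L$ does not depend on $Su$, or that $f$ is a variational integral with $\Phi=0$ and $n\ge 2k$. If a *single* sublevel set $\{f<c\}$ is convex, then $\log(c-f)$ is concave on it. If $L$ has growth of order $q$, then so is $(c-f)^{1/q}$. One convex sublevel set therefore forces all lower ones to be convex, and it yields an explicit convex transform of $f$.

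(III) In the situation of (II), and also whenever $L$ has polynomial growth, $f$ is quasi-convex on the whole space only if it is convex. Then all four classes coincide.

The condition $n\ge2k$ holds for every multiple integral of first order. It is sharp: whenever $n<2k$, there is a regular variational integral which is pseudo-convex on the whole space but not convex.

The closest earlier results known to us concern separable or quadratic functions. G. Debreu and T. C. Koopmans [6] showed that in a quasi-convex sum of nonconstant functions of independent variables, at most one term is nonconvex; see also [5]. P. K. Monteiro [10] treated integral utilities, which involve neither derivatives nor a state. In our functionals the values of $u$ at different points are coupled, and $f$ may be convex although $L$ is not. Statement (II) with $q=2$ resembles the square root transformation known for quadratic functions (see [11]). We use three familiar devices: the oscillating sequences of L. C. Young [13], the test of convexity by linear perturbations [4], and the vanishing of the Sobolev capacity of a point [1].

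In Section 2 we define the functionals and prove two basic lemmas. Statements (I), (II) and (III) are proved in Sections 3, 4 and 5 respectively, the last two in a more general form. In Section 6 we apply them to the multiplier rule. The examples in Section 7 show the sharpness of the condition on the dimension and of the exponents.

## 2. Integral functionals and oscillations.

Throughout, $\Omega$ is a bounded open subset of $R^n$. We treat two cases together.

**Case (V).** Let $k\ge1$, and let $X$ be a linear subspace of $C^k(\bar\Omega;R^m)$ which contains the space $C^k_c(\Omega)$ of its members with compact support in $\Omega$. Put

$$Su=(\partial^\alpha u)_{|\alpha|<k},\qquad Pu=(\partial^\alpha u)_{|\alpha|=k},\qquad \|u\|=\|Su\|_\infty+\|Pu\|_\infty .$$

We write $u_j\rightharpoonup u$ if $(u_j)$ is bounded in $X$ and $Su_j\to Su$ uniformly. An *admissible direction* is a vector $\xi=(\nu^\alpha a)_{|\alpha|=k}$ with $0\ne a\in R^m$ and $0\neq\nu\in R^n$.

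**Case (C).** Let $X=L^\infty(\Omega;R^m)$ and $Pu=u$, and let $u_j\rightharpoonup u$ denote weak\* convergence. Let $S:X\to L^\infty(\Omega;R^N)$ be a locally Lipschitz mapping such that $u_j\rightharpoonup u$ implies $\|Su_j-Su\|_\infty\to0$. Every nonzero $\xi\in R^m$ is an admissible direction.

For example, $S$ may be the solution operator of an initial value problem $\dot y=a(y)+b(y)u$ with Lipschitz $a$ and $b$, or of the Dirichlet problem for $-\Delta y+y^3=u$ on a smooth domain.

DEFINITION 2.1. An *integral functional* is a function on $X$ of the form

$$f(u)=\Phi(u)+\int_\Omega L(x,Su(x),Pu(x))\,dx .$$

Here $L(x,y,p)$ is continuous for $x\in\bar\Omega$ and all $(y,p)$, and is Lipschitz in $(y,p)$ on bounded sets, uniformly in $x$. The function $\Phi$ is locally Lipschitz, and $u_j\rightharpoonup u$ implies $\Phi(u_j)\to\Phi(u)$.

Every integral functional is locally Lipschitz. The term $\Phi$ accommodates terminal costs and integrals which involve $Su$ only. In Case (V), homogeneous boundary conditions are expressed by the choice of $X$, and inhomogeneous ones are reduced to these by a translation of $u$.

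DEFINITION 2.2. The functional $f$ is *regular* if there are an open ball $B_0\subset\Omega$ and an admissible direction $\xi$ such that

$$s\mapsto L(x,y,p+s\xi)$$

is strictly convex on $R$ for all $x\in B_0$ and all $(y,p)$. A regular $f$ has *growth of order* $q$, $1\le q<\infty$, if for each bounded set of points $(y,p)$ there is a constant $C$ such that, on this set,

$$L(x,y,p+s\xi)\le C(1+|s|^q)\qquad\text{for all }x\in B_0,\ s\in R .$$

By convention, every regular $f$ has growth of order $\infty$. We put

$$\psi_q(r)=r^{1/q}\quad(q<\infty),\qquad \psi_\infty(r)=\log r .$$

For a regular $f$ and an open ball $B\subset B_0$, define

$$d_B(u,s)=\int_B\Big[\tfrac12L(x,Su,Pu+s\xi)+\tfrac12L(x,Su,Pu-s\xi)-L(x,Su,Pu)\Big]dx .$$

As a function of $s$, this is even and strictly convex, and it vanishes at $0$. Hence it is an increasing homeomorphism of $[0,\infty)$ onto itself. We denote its inverse by $\sigma_B(u,\cdot)$. If $f$ has growth of order $q<\infty$, then

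$$\liminf_{r\to\infty}r^{-1/q}\sigma_B(u,r)>0. \tag{2.1}$$

Our first lemma shows that rapid oscillations supply $f$ with an additional real variable, whose weight $\theta$ is at our disposal.

LEMMA 2.1. *Let $f$ be regular, $B\subset B_0$ a ball, and $0<\theta\le1$. There is a sequence $w_j\rightharpoonup0$ in $X$ with $\limsup\|w_j\|\le|\xi|$ such that, for every $u\in X$,*

$$f(u+sw_j)\longrightarrow f(u)+\theta\,d_B(u,s)$$

*uniformly for $s$ in bounded sets.*

PROOF. Let $g$ be the function of period $1$ which equals $1$ on $[0,\theta/2)$, $-1$ on $[\theta/2,\theta)$, and $0$ on $[\theta,1)$. In Case (V) let $a$ and $\nu$ be the vectors defining $\xi$. In Case (C) take any $\nu\neq0$. For positive integers $i$ put

$$g_i(x)=1_B(x)\,g(i\,\nu\cdot x).$$

We first find $w_j\rightharpoonup0$ and integers $i_j\to\infty$ such that

$$\limsup\|w_j\|\le|\xi|,\qquad \|Pw_j-g_{i_j}\xi\|_{L^1}\to0. \tag{2.2}$$

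In Case (C), take $w_j=g_j\xi$.

In Case (V), let $\tilde g$ be a mollification of $g$. It has mean zero, so there is a smooth periodic $G$ with $G^{(k)}=\tilde g$. For $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$, put $w(x)=i^{-k}\chi(x)G(i\,\nu\cdot x)\,a$. As $i\to\infty$ we have, uniformly in $x$,

$$Sw=O(1/i),\qquad Pw=\chi(x)\,\tilde g(i\,\nu\cdot x)\,\xi+O(1/i).$$

Choose $\tilde g$ and $\chi$ within $1/j$ of $g$ and $1_B$ in $L^1(0,1)$ and $L^1(\Omega)$ respectively, and then choose $i=i_j$ sufficiently large. This gives (2.2).

Now let $s_j\to s$. Then $u+s_jw_j\rightharpoonup u$. By (2.2) and the assumptions on $\Phi$, $S$ and $L$,

$$f(u+s_jw_j)=\Phi(u)+\int_\Omega L(x,Su,Pu+s\,g_{i_j}\xi)\,dx+o(1).$$

The indicator functions of $\{g_i=1\}$ and of $\{g_i=-1\}$ both converge weak\* to $\frac\theta21_B$. Hence the right side tends to $f(u)+\theta d_B(u,s)$. This limit is continuous in $s$ and the sequence $s_j\to s$ was arbitrary, so the convergence is uniform on bounded sets.

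The second lemma will allow us to replace the unknown function $\sigma_B$ by $\psi_q$. Its proof is a touching argument of the kind used for Pólya peaks.

LEMMA 2.2. *Let $\sigma:[1,\infty)\to[0,\infty)$ be lower semicontinuous, with $\sigma(r)\to\infty$ as $r\to\infty$. Suppose that either*

(a) *$q=\infty$ and $\kappa=1$, or*

(b) *$1\le q<\infty$, $0<\kappa\le1$, and $\liminf_{r\to\infty} r^{-1/q}\sigma(r)>0$.*

*If positive numbers $a,a',a''$ satisfy*

$$\sigma(Ra)\ge\frac\kappa2\big[\sigma(Ra')+\sigma(Ra'')\big]\qquad\textit{for all large }R,$$

*then $\psi_q(a)\ge\frac\kappa2[\psi_q(a')+\psi_q(a'')]$.*

PROOF. Take $\beta<0$ in case (a), and $0<\beta<1/q$ in case (b). The function $\omega(r)=r^\beta/\beta$ is strictly increasing. For $M>0$, the function $\sigma-M\omega$ tends to $\infty$. It therefore attains its minimum, say $-N_M$, at some point $r_M$.

We have $r_M\to\infty$ as $M\to\infty$. Indeed, $\sigma-M\omega\ge-M\omega(r_1)$ on $[1,r_1]$, and for large $M$ this bound exceeds the value at $r_1+1$. In case (b) we also have $N_M\ge0$ for large $M$. Thus $(1-\kappa)N_M\ge0$ in both cases.

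Put $R=r_M/a$ with $M$ large. Then

$$M\omega(Ra)-N_M=\sigma(Ra)\ge\frac\kappa2\big[M\omega(Ra')+M\omega(Ra'')\big]-\kappa N_M .$$

Dropping the term $(1-\kappa)N_M$ and dividing by $MR^\beta$, we get $\omega(a)\ge\frac\kappa2[\omega(a')+\omega(a'')]$. In case (b), let $\beta\to1/q$. In case (a), subtract $1/\beta$ from both sides and let $\beta\to0$.

## 3. Pseudo-convexity and quasi-convexity.

In this section there is no restriction on the dimension or on the growth, and the convex set may be arbitrarily small.

DEFINITION 3.1 (cf. [12]). A mapping $f$ is *differentiable at $u$ in the sense of Neustadt* if the limit

$$f_u(v)=\lim_{t\to0+,\ v'\to v}\frac{f(u+tv')-f(u)}{t}$$

exists for every $v$. A real function $f$ is *pseudo-convex* on a convex set $A$ if it is differentiable in this sense on $A$, and $f(u)<f(\bar u)$ implies $f_{\bar u}(u-\bar u)<0$ for $u,\bar u\in A$. It is *quasi-convex* on $A$ if all the sets $\{u\in A\mid f(u)\le c\}$ are convex.

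LEMMA 3.1. *Let a regular integral functional $f$ be quasi-convex on an open convex set $A$, and let $\bar u\in A$. There are a ball $U$ about $\bar u$ and a constant $C$ such that*

$$f((1-\lambda)u'+\lambda u'')\le(1-\lambda)f(u')+\lambda f(u'')+C\,\|u''-u'\|^{1/2}\,|f(u'')-f(u')| \tag{3.1}$$

*for all $u',u''\in U$ and $0\le\lambda\le1$.*

PROOF. Write $d=d_{B_0}$. Choose $\varepsilon>0$ so that $A$ contains the ball of radius $2\varepsilon$ about $\bar u$. Choose $s_0>0$ with $4s_0|\xi|<\varepsilon$, and let $U$ have radius at most $\varepsilon$. A pointwise limit of quasi-convex functions is quasi-convex. Hence, by Lemma 2.1,

$$f(u)+\theta d(u,s)\ \text{ is quasi-convex on }U\times[0,4s_0]\ \text{ for every }\theta\in(0,1]. \tag{3.2}$$

Take a smooth function $\eta$ on $[0,4s_0]$ with $\eta'\ge b_0>0$ and

$$\eta(2s_0)-\eta(0)<d(\bar u,2s_0)-d(\bar u,s_0),$$
$$\eta(3s_0)-\eta(2s_0)>d(\bar u,4s_0)-d(\bar u,2s_0).$$

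Then $d(\bar u,\cdot)-\eta$ is strictly greater at $2s_0$ than anywhere on $[0,s_0]\cup[3s_0,4s_0]$. After shrinking $U$, the same is true of $d(u,\cdot)-\eta$ for every $u\in U$. We may also assume that a constant $K$ bounds $|\eta''|$ and the Lipschitz constants on $U$ of $f$ and of $d(\cdot,s)$, $0\le s\le4s_0$. Finally, shrink $U$ so that

$$(\operatorname{diam}U)^{1/2}\le\min\{s_0,\ b_0/K\}.$$

Put $u=(1-\lambda)u'+\lambda u''$, $h=\|u''-u'\|^{1/2}$ and $\Delta=f(u'')-f(u')$. If $\Delta=0$, then (3.1) follows from quasi-convexity. By symmetry we may therefore assume $\Delta>0$.

Let $s_*\in[s_0,3s_0]$ be a maximum point of $d(u,\cdot)-\eta$ on $[0,4s_0]$, and put $b=\eta'(s_*)$. Then

$$d(u,s)\le d(u,s_*)+b(s-s_*)+K(s-s_*)^2\qquad(0\le s\le4s_0).$$

Set

$$s'=s_*+\lambda h,\qquad s''=s_*-(1-\lambda)h,\qquad \theta=\frac{\Delta}{bh}.$$

The points $s'$ and $s''$ lie in $[0,4s_0]$, and $(1-\lambda)s'+\lambda s''=s_*$. Also $\theta\le Kh/b_0\le1$. Moreover,

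$$d(u',s')\le d(u,s_*)+\lambda bh+2Kh^2,$$
$$d(u'',s'')\le d(u,s_*)-(1-\lambda)bh+2Kh^2 .$$

Since $\theta bh=\Delta$, both $f(u')+\theta d(u',s')$ and $f(u'')+\theta d(u'',s'')$ are at most

$$(1-\lambda)f(u')+\lambda f(u'')+\theta d(u,s_*)+2K\theta h^2 .$$

By (3.2), $f(u)+\theta d(u,s_*)$ satisfies the same bound. This gives (3.1) with $C=2K/b_0$.

THEOREM 3.1. *If a regular integral functional $f$ is quasi-convex on an open convex set $A\subset X$, then $f$ is differentiable in the sense of Neustadt and pseudo-convex on $A$.*

PROOF. Let $\bar u\in A$ and $\|v\|=1$, and put $Q(t)=(f(\bar u+tv)-f(\bar u))/t$. For small $t>0$ the function $Q$ is bounded, and (3.1) gives

$$Q(t')\le Q(t)+2C\sqrt t\,|Q(t)|\qquad\text{whenever }t/2\le t'\le t .$$

Put $\varepsilon_i=2C\sqrt{2^{-i}t}$ for $i\ge0$, and let $t$ be so small that $\varepsilon_0<1$. The maps $z\mapsto z+\varepsilon_i|z|$ are increasing and preserve signs. By iteration we obtain, for all $0<t'\le t$,

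$$Q(t')\le\begin{cases}Q(t)\prod_{i\ge0}(1+\varepsilon_i)&\text{if }Q(t)\ge0,\\[2pt] Q(t)\prod_{i\ge0}(1-\varepsilon_i)&\text{if }Q(t)<0.\end{cases} \tag{3.3}$$

Both products are positive, and they tend to $1$ as $t\to0$. Hence the upper limit of $Q$ at $0+$ does not exceed the lower limit, so $Q(0+)$ exists. Since $f$ is locally Lipschitz, it is differentiable at $\bar u$ in the sense of Neustadt. By (3.3), $f_{\bar u}(v)<0$ whenever $Q(t)<0$ for all small $t$.

Now let $u\in A$ satisfy $f(u)<f(\bar u)$, and put $\varphi(t)=f(\bar u+t(u-\bar u))-f(\bar u)$. By quasi-convexity, $\varphi\le0$ on $[0,1]$. Let $t_1<1$ be the largest zero of $\varphi$ in $[0,1]$.

Suppose that $t_1>0$. For small $h>0$ we have $\varphi(t_1+h)<0$. We also have $\varphi(t_1-h)=0$, since otherwise quasi-convexity would give $\varphi(t_1)<0$. Applying Lemma 3.1 at $\bar u+t_1(u-\bar u)$ with $\lambda=\frac12$, we find

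$$0\le\tfrac12\varphi(t_1+h)+O(\sqrt h)\,|\varphi(t_1+h)| ,$$

which is false for small $h$. Thus $t_1=0$ and $\varphi<0$ on $(0,1]$, so that $f_{\bar u}(u-\bar u)<0$. This proves Theorem 3.1.

## 4. Functionals with one convex sublevel set.

We now give up quasi-convexity and assume convexity at a single level.

DEFINITION 4.1. A set $D\subset X$ is *weakly open* if $u_j\rightharpoonup u\in D$ implies $u_j\in D$ for all large $j$.

Weakly open sets are open. Examples are $X$ itself and the sets $\{u\mid\|Su-Su_0\|_\infty<\varepsilon\}$. In Case (V) with $k=1$, the latter are the strong neighborhoods of the calculus of variations.

LEMMA 4.1. *Let $f$ be regular and $D$ weakly open. Let $A$ be a connected component of $\{u\in D\mid f(u)<c\}$, and suppose that $A$ is convex. Then, for every ball $B\subset B_0$ and every $R\ge1$, the function*

$$u\mapsto\sigma_B\big(u,\,R(c-f(u))\big)$$

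*is concave on $A$.*

PROOF. Denote this function by $\tau$, and take $w_j$ from Lemma 2.1 with $\theta=1/R$. Let $u',u''\in A$, $0\le s'<\tau(u')$ and $0\le s''<\tau(u'')$.

We have $f(u')+\theta d_B(u',s)<c$ for $0\le s\le s'$. Also $u'+s_jw_j\rightharpoonup u'$ for every bounded sequence $(s_j)$. Hence, for large $j$, the whole segment from $u'$ to $u'+s'w_j$ lies in $\{u\in D\mid f(u)<c\}$, and therefore in $A$. In the same way, $u''+s''w_j\in A$ for large $j$.

Let $(u,s)$ be a convex combination of $(u',s')$ and $(u'',s'')$. Then $u+sw_j\in A$, so $f(u+sw_j)<c$. In the limit, $f(u)+\theta d_B(u,s)\le c$, that is, $s\le\tau(u)$. It remains to let $s'\to\tau(u')$ and $s''\to\tau(u'')$.

The next lemma is the only place where the dimension enters. It does not require regularity.

LEMMA 4.2. *In Case (V), let $\Phi=0$ and $n\ge2k$. Let $A\subset X$ be open and convex, let $\psi$ be a smooth function on an open interval containing $f(A)$, and let $x_0\in\Omega$. Suppose that $\psi\circ f$ is convex on every segment in $A$ whose direction vanishes in a neighborhood of $x_0$. Then $\psi\circ f$ is convex on $A$.*

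PROOF. Write $z=(y,p)$ and $Ju=(Su,Pu)$. Fix a segment $\{u+tv\mid|t|\le1\}$ in $A$. Choose $\varepsilon>0$ so that the $2\varepsilon$-neighborhood $W$ of this segment lies in $A$, and $f(W)$ lies in a compact part of the domain of $\psi$.

Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on a ball $B_1$ about $x_0$. Let $\Pi$ be the finite dimensional space of $R^m$-valued polynomials of degree at most $k$. Let $\rho$ be a smooth probability density on $\Pi$ with compact support in $\{\pi\mid\|\zeta\pi\|<\varepsilon\}$.

Let $\chi$ be a smooth function on $R$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put

$$\chi_j(x)=\chi\big(-j^{-1}\log|x-x_0|\big).$$

Then $\chi_j=1$ near $x_0$, and for large $j$ the support of $\chi_j$ lies in $B_1$. The derivatives of $\chi_j$ of orders $1,\dots,k$ are $O(j^{-1}|x-x_0|^{-k})$, and they vanish unless $e^{-2j}\le|x-x_0|\le e^{-j}$. Since $n\ge2k$, their squared $L^2$ norms are $O(1/j)$. Thus $v_j=(1-\chi_j)v$ belongs to $X$, vanishes near $x_0$, and satisfies

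$$\|J(v-v_j)\|_{L^2}\to0. \tag{4.1}$$

For $|t|<1$ and $\|hv_j\|<\varepsilon$, define

$$\Gamma(t,h)=\int_\Pi\psi\big(f(u+tv+hv_j+\zeta\pi)\big)\,\rho(\pi)\,d\pi .$$

By hypothesis, $\Gamma$ is convex in $h$. Put $v^\pm=v\pm v_j$. We claim that, in the sense of distributions,

$$\big|(\partial_t^2-\partial_h^2)\Gamma\big|\le C\,\|Jv^-\|_{L^2}\,\|Jv^+\|_{L^2}, \tag{4.2}$$

with $C$ independent of $j$.

Suppose first that $L$ is smooth in $z$. Write $\tilde u=u+tv+hv_j+\zeta\pi$, which lies in $W$. Since $v^-$ vanishes outside $B_1$, the expression $(\partial_t-\partial_h)(\partial_t+\partial_h)\Gamma$ equals

$$\int_\Pi\psi''(f(\tilde u))\,f_{\tilde u}(v^-)f_{\tilde u}(v^+)\,\rho\,d\pi+\int_{B_1}\int_\Pi L_{zz}(x,J\tilde u)(Jv^-,Jv^+)\,\psi'(f(\tilde u))\,\rho\,d\pi\,dx .$$

The first term obeys the bound (4.2), because $|f_{\tilde u}(v^\pm)|\le C\|Jv^\pm\|_{L^1}$.

For the second term, fix $x\in B_1$ and let $\pi_x\in\Pi$ be the Taylor polynomial of $v^+$ at $x$ of degree $k$. Then $J(\zeta\pi_x)(x)=Jv^+(x)$, and the norm of $\pi_x$ is at most $C|Jv^+(x)|$. Hence $L_{zz}(x,J\tilde u)(Jv^-,Jv^+)$ is the derivative of $L_z(x,J\tilde u)Jv^-$ with respect to $\pi$ in the direction $\pi_x$. After integration by parts, the inner integral becomes

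$$-\int_\Pi L_z(x,J\tilde u(x))\,Jv^-(x)\ \partial_{\pi_x}\big[\psi'(f(\tilde u))\,\rho\big]\,d\pi .$$

Its absolute value is at most $C|Jv^-(x)||Jv^+(x)|$. This proves (4.2) for smooth $L$.

In this computation the only derivatives of $L$ which enter $C$ are the first ones, on a bounded set determined by $W$. For general $L$, mollify in $z$. The corresponding functions $\Gamma$ converge uniformly, and they satisfy (4.2) with a common constant. Hence (4.2) holds in general.

By (4.1), the right side of (4.2) is a number $\delta_j$ tending to $0$. Since $\partial_h^2\Gamma\ge0$, we have $\partial_t^2\Gamma\ge-\delta_j$. As $\Gamma$ is continuous, $\Gamma(t,0)+\delta_jt^2/2$ is convex. But $\Gamma(t,0)$ does not depend on $j$, so it is itself convex. Letting the support of $\rho$ shrink to $0$, we conclude that $\psi(f(u+tv))$ is convex in $t$.

THEOREM 4.1. *Let $f$ be a regular integral functional with growth of order $q$, $1\le q\le\infty$. Assume one of the following:*

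(a) *$L$ does not depend on $y$;*

(b) *we are in Case (V), $\Phi=0$, and $n\ge2k$.*

*Let $D$ be weakly open, and let $A$ be a connected component of $\{u\in D\mid f(u)<c\}$. If $A$ is convex, then $\psi_q(c-f)$ is concave on $A$. In particular, $\log(c-f)$ is concave on $A$, whatever the growth of $L$.*

PROOF. Suppose that $u\pm v\in A$, and that for some ball $B\subset B_0$

$$d_B(u-v,\cdot)=d_B(u,\cdot)=d_B(u+v,\cdot). \tag{4.3}$$

By Lemma 4.1 and (2.1), we may apply Lemma 2.2 to $\sigma=\sigma_B(u,\cdot)$ with $\kappa=1$. It gives

$$\psi_q(c-f(u))\ge\tfrac12\psi_q(c-f(u-v))+\tfrac12\psi_q(c-f(u+v)). \tag{4.4}$$

Fix a point $x_0\in B_0$.

Assume (b). If $v$ vanishes near $x_0$, then (4.3) holds for a small ball $B$ about $x_0$. Thus the continuous function $-\psi_q(c-f)$ is convex on every segment in $A$ with such a direction. The set $A$ is open, and Lemma 4.2 gives the conclusion.

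Assume (a), and let $u\pm v\in A$. There are $v_j\rightharpoonup v$ such that $Pv_j\to Pv$ in $L^1$ and each $Pv_j$ vanishes near $x_0$. In Case (C), replace $v$ by $0$ on the ball of radius $1/j$ about $x_0$. In Case (V), take

$$v_j(x)=v(x)-\chi(j(x-x_0))\,\big(v(x)-T(x)\big),$$

where $T$ is the Taylor polynomial of $v$ at $x_0$ of degree $k-1$, and $\chi\in C_c^\infty(R^n)$ equals $1$ near $0$. Then $\partial^\alpha(v-v_j)=O(j^{|\alpha|-k})$ for $|\alpha|\le k$, and the support of $v-v_j$ shrinks to $x_0$, as required.

If $t_j\to t$ in $[-1,1]$, then $u+t_jv_j\rightharpoonup u+tv$ and $f(u+t_jv_j)\to f(u+tv)<c$. Hence, for large $j$, the segment with ends $u\pm v_j$ lies in $\{u\in D\mid f(u)<c\}$, and therefore in $A$. Since $L$ does not depend on $y$, (4.3) holds for $v_j$ and a small ball about $x_0$. So (4.4) holds for $v_j$, and in the limit for $v$. A continuous midpoint concave function is concave. This proves Theorem 4.1.

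COROLLARY. *Let $f$ be as in Theorem 4.1, and suppose that $\{f<c\}$ is convex for one number $c$. Then $\{f<c'\}$ is convex for every $c'<c$, and $f$ is pseudo-convex on $\{f<c\}$. Every $\bar u$ with $f(\bar u)<c$ and $f_{\bar u}\ge0$ minimizes $f$ on $X$.*

PROOF. On $\{f<c\}$, the function $f$ is an increasing transform of the convex function $-\log(c-f)$. It is therefore quasi-convex there, and Theorem 3.1 applies.

## 5. Convexity.

We now let the level tend to infinity.

THEOREM 5.1. *Let $f$ be a regular integral functional satisfying* (a) *or* (b) *of Theorem 4.1, and let $D$ be weakly open and convex. If $\{u\in D\mid f(u)<c\}$ is convex for arbitrarily large $c$, in particular if $f$ is quasi-convex on $D$, then $f$ is convex on $D$.*

PROOF. Every segment in $D$ lies in $\{f<c\}$ for large $c$. By Theorem 4.1, $-c\log(1-f/c)$ is convex on the segment for a sequence of levels $c\to\infty$. These functions converge to $f$.

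On the whole space, polynomial growth can replace (a) and (b). The dimension and the dependence of $L$ on the state are then arbitrary.

THEOREM 5.2. *Let $f$ be a regular integral functional with growth of order $q<\infty$. If $\{f<c\}$ is convex for arbitrarily large $c$, in particular if $f$ is quasi-convex on $X$, then $f$ is convex on $X$.*

PROOF. Write $\sigma=\sigma_{B_0}$. We first show that, for $u_1,u_2\in X$ and $0<\varepsilon<1$,

$$\sigma(u_2,(1+\varepsilon)r)\ge(1-\varepsilon)\,\sigma(u_1,r)\qquad\text{for all large }r. \tag{5.1}$$

Define $u_3$ by $u_2=(1-\varepsilon)u_1+\varepsilon u_3$. Choose $c$ so that $\{f<c\}$ is convex, contains $u_1$ and $u_3$, and satisfies

$$c-f(u_2)\le(1+\varepsilon)(c-f(u_1)).$$

For $r\ge c-f(u_1)$, apply Lemma 4.1 with $R=r/(c-f(u_1))$, and discard the nonnegative term belonging to $u_3$. Since $\sigma(u_2,\cdot)$ is increasing, (5.1) follows.

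Now fix any $c$ for which $\{f<c\}$ is convex. Let $u'$ and $u''$ belong to this set, and let $u$ be their midpoint. Denote the values of $c-f$ at $u,u',u''$ by $a,a',a''$. By Lemma 4.1 and (5.1), for all large $R$,

$$\sigma(u,Ra)\ge\frac12\big[\sigma(u',Ra')+\sigma(u'',Ra'')\big]\ge\frac{1-\varepsilon}2\Big[\sigma\Big(u,\frac{Ra'}{1+\varepsilon}\Big)+\sigma\Big(u,\frac{Ra''}{1+\varepsilon}\Big)\Big].$$

Apply Lemma 2.2 with $\kappa=1-\varepsilon$, and then let $\varepsilon\to0$. We find that $(c-f)^{1/q}$ is concave on $\{f<c\}$. Hence so is $\log(c-f)$, and we conclude as in Theorem 5.1.

For variational integrals with $n\ge2k$, even regularity can be dispensed with. Call $f$ *null* if $f(u+w)=f(u)$ for all $u\in X$ and $w\in C_c^k(\Omega)$.

THEOREM 5.3. *In Case (V), let $\Phi=0$ and $n\ge2k$. If $f$ is quasi-convex on $X$ and is not null, then $f$ is convex on $X$.*

PROOF. Call a point of $\Omega$ *active* if, for every ball $B\subset\Omega$ about it, there are $u_1\in X$ and $w_1\in C^k_c(B)$ with $f(u_1+w_1)\ne f(u_1)$. If no point were active, a partition of unity would show that $f$ is null. Let $x_0$ be active. By Lemma 4.2 with $\psi(r)=r$, it suffices to prove that $\varphi(t)=f(u+tv)$ is convex when $v$ vanishes on a ball $B\subset\Omega$ about $x_0$. We may assume that $\varphi$ is not constant.

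Take $u_1$ and $w_1$ as above for a smaller concentric ball $B'$. Put $w_2=\zeta(u_1-u)$, where $\zeta\in C_c^\infty(B)$ equals $1$ on $B'$. Then

$$f(u+w_2+w_1)-f(u+w_2)=f(u_1+w_1)-f(u_1)\ne0 .$$

Hence, for $w=w_2$ or for $w=w_1+w_2$, the function $h(s)=f(u+sw)-f(u)$ is not constant. Since $v$ and $w$ have disjoint supports,

$$f(u+tv+sw)=\varphi(t)+h(s),$$

and this function is quasi-convex on $R^2$. The convexity of $\varphi$ now follows from the theory in [5] and [6]. We give a short direct proof.

Suppose that $H=\sup h$ is finite. Choose $s_1$ with $h(s_1)<H$, and then $t_0,t_1$ with $0<\varphi(t_1)-\varphi(t_0)<H-h(s_1)$. The closed convex set $\{\varphi+h\le\varphi(t_0)+H\}$ contains the line $t=t_0$ and the point $(t_1,s_1)$. It therefore contains the line $t=t_1$. This gives $\varphi(t_1)\le\varphi(t_0)$, a contradiction. Replacing $w$ by $-w$ if necessary, we may thus assume that $h$ is unbounded above on $[0,\infty)$.

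For $r\ge1$ put $\sigma(r)=\min\{s\ge0\mid h(s)\ge\log r\}$. This function is lower semicontinuous and tends to $\infty$. Let $t$ be the midpoint of $t'$ and $t''$, and let $a,a',a''$ be the values of $e^{-\varphi}$ at $t,t',t''$. For large $R$, the convex set $\{\varphi+h\le\log R\}$ contains

$$\{t'\}\times[0,\sigma(Ra')]\qquad\text{and}\qquad\{t''\}\times[0,\sigma(Ra'')].$$

Hence $h(s)\le\log(Ra)$ for $0\le s\le\frac12[\sigma(Ra')+\sigma(Ra'')]$. It follows that, for every $\varepsilon>0$,

$$\sigma(R(1+\varepsilon)a)\ge\tfrac12[\sigma(Ra')+\sigma(Ra'')].$$

Applying Lemma 2.2 with $q=\infty$ and letting $\varepsilon\to0$, we obtain $\varphi(t)\le\frac12[\varphi(t')+\varphi(t'')]$. This proves Theorem 5.3.

## 6. Quasi-convex programming.

The sufficiency theorem of [12] requires a pseudo-convex objective. That of [2] admits a quasi-convex objective, but only under side conditions which exclude spurious stationary points. For a regular integral functional, quasi-convexity on an open convex set is enough.

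THEOREM 6.1. *Let a regular integral functional $f$ be quasi-convex on an open convex set containing a convex set $E$. Let $K$ be a closed convex cone in a Banach space $Y$, and let $g:X\to Y$ be such that the feasible set $\{u\in E\mid g(u)\in K\}$ is convex. Let $\bar u$ be a feasible point at which $g$ is differentiable in the sense of Neustadt. Suppose that some $y^*\in Y^*$ satisfies*

$$y^*\le0\ \textit{ on }K,\qquad y^*(g(\bar u))=0,$$

$$f_{\bar u}(u-\bar u)+y^*\big(g_{\bar u}(u-\bar u)\big)\ge0\qquad\textit{for all }u\in E .$$

*Then $\bar u$ minimizes $f$ on the feasible set.*

PROOF. Let $u$ be feasible. Then $y^*(g(\bar u+t(u-\bar u)))\le0=y^*(g(\bar u))$ for $0\le t\le1$. Hence $y^*(g_{\bar u}(u-\bar u))\le0$, and so $f_{\bar u}(u-\bar u)\ge0$. By Theorem 3.1, $f(u)\ge f(\bar u)$.

In the setting of Theorem 4.1, one convex sublevel set for each functional makes the multiplier rule both necessary and sufficient.

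THEOREM 6.2. *Let $g_0,g_1,\dots,g_l$ be regular integral functionals on $X$, each satisfying* (a) *or* (b) *of Theorem 4.1. Suppose that each set $A_i=\{g_i<c_i\}$ is convex, where $c_1,\dots,c_l>0$. Let $E$ be a convex set containing a point at which $g_1,\dots,g_l$ are all negative. Consider the problem*

$$\textit{minimize }g_0(u)\quad\textit{subject to}\quad u\in E,\quad g_i(u)\le0\quad(i=1,\dots,l).$$

*A feasible point $\bar u$ with $g_0(\bar u)<c_0$ is a solution if and only if there are $\zeta_1,\dots,\zeta_l\ge0$ such that $\zeta_ig_i(\bar u)=0$ for each $i\ge1$ and*

$$(g_0)_{\bar u}(u-\bar u)+\sum_{i=1}^l\zeta_i\,(g_i)_{\bar u}(u-\bar u)\ge0\qquad\textit{for all }u\in E. \tag{6.1}$$

PROOF. By Theorem 4.1, $G_i=-\log(c_i-g_i)$ is convex on $A_i$. Put $E'=E\cap A_0\cap\dots\cap A_l$. A feasible point outside $E'$ has a value at least $c_0$. Hence $\bar u$ is a solution if and only if it solves the convex program

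$$\text{minimize }G_0\text{ on }E'\quad\text{subject to}\quad G_i\le-\log c_i\quad(i=1,\dots,l).$$

This program has a strictly feasible point, obtained by moving the given one toward $\bar u$. By the multiplier theorem for convex programs [8; §§8.3–8.4], $\bar u$ solves it if and only if $\bar u$ minimizes $G_0+\sum\mu_iG_i$ on $E'$ for some $\mu_i\ge0$ which vanish for the inactive constraints.

This minimality is equivalent to the nonnegativity of the derivatives at $\bar u$ in the directions $u-\bar u$, $u\in E'$. As the sets $A_i$ are open, $E'$ may here be replaced by $E$. Since $(G_i)_{\bar u}=(g_i)_{\bar u}/(c_i-g_i(\bar u))$, the condition is (6.1) with

$$\zeta_i=\mu_i\,\frac{c_0-g_0(\bar u)}{c_i-g_i(\bar u)}.$$

## 7. Remarks.

Suppose that $f$ extends continuously to a Sobolev or Lebesgue space in which $X$ is dense. Convexity of a sublevel set passes from that space to $X$, and the resulting inequalities pass back by density. Thus Theorem 4.1 for a whole sublevel set, and Theorems 5.1–5.3 for the whole space, hold for the extension as well.

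We close with four examples.

EXAMPLE 1. *The condition $n\ge2k$ is sharp.* Let $n<2k$, $\Omega=(0,1)^n$ and $X=C^k(\bar\Omega;R)$. Write $Ju=(u,J'u)$, where $J'u$ consists of the derivatives of orders $1,\dots,k$. By the inequalities of Sobolev and Poincaré, there is a constant $C_0$ with

$$\Big\|v-\int_\Omega v\Big\|_\infty\le C_0\|J'v\|_{L^2}.$$

Choose $0<\lambda\le1$ with $C_0\sqrt\lambda\le\frac14$, and define the regular functional

$$f(u)=\int_\Omega\Big(|J'u|^2-\lambda u^2+13u+\frac\lambda2\,e^{|Ju|^2}\Big)dx .$$

Its first two derivatives are

$$f'(u)v=\int_\Omega\Big(2J'u\cdot J'v-2\lambda uv+13v+\lambda e^{|Ju|^2}Ju\cdot Jv\Big)dx,$$

$$f''(u)(v,v)=\int_\Omega\Big(2|J'v|^2-2\lambda v^2+\lambda e^{|Ju|^2}\big(|Jv|^2+2(Ju\cdot Jv)^2\big)\Big)dx .$$

Since $f''(0)(1,1)=-\lambda$, the functional is not convex.

Suppose that $f''(u)(v,v)\le0$ and $\|v\|_{L^2}=1$. Then $\|J'v\|_{L^2}^2\le\lambda$. Hence $|\int v|\ge\frac34$, and $|v|\ge\frac12$ everywhere. The formula for $f''$ now gives

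$$\int_\Omega e^{|Ju|^2}dx\le8,\qquad\int_\Omega e^{|Ju|^2}(Ju\cdot Jv)^2dx\le1 .$$

By Jensen's inequality, $\|Ju\|_{L^2}\le\sqrt{\log8}<\frac32$. The Schwarz inequality then yields

$$|f'(u)v|\ge13\cdot\tfrac34-3-3-\sqrt8>0 .$$

Thus, on every line, the second derivative of $f$ is positive wherever the first vanishes. On a line, therefore, the first derivative is positive beyond any point at which it is nonnegative. It follows that $f$ is pseudo-convex and quasi-convex on $X$.

Consequently $n\ge2k$ cannot be weakened in Theorems 5.1 and 5.3, nor in Theorem 4.1, from which Theorem 5.1 was deduced. The same example shows that polynomial growth cannot be omitted from Theorem 5.2.

EXAMPLE 2. *The exponents in Theorem 4.1 are best possible for $1<q\le\infty$.* Let $X=L^\infty(0,1)$. For $1<q<\infty$ put

$$f(u)=\int_0^1|u|^q\,dx-\Big(2\max\Big\{\int_0^1u\,dx,\,0\Big\}\Big)^q .$$

The set $\{f<0\}=\{\|u\|_{L^q}<2\int u\}$ is convex. On the constant functions $s>0$ we have $-f=(2^q-1)s^q$. Hence $(-f)^\beta$ is not concave for any $\beta>1/q$.

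For $q=\infty$ put

$$f(u)=\int_0^1e^u\,dx-2\exp\int_0^1u\,dx .$$

The set $\{f<0\}=\{\log\int e^u-\int u<\log2\}$ is convex by Hölder's inequality. On the constant functions $s$ we have $-f=e^s$, so no positive power of $-f$ is concave.

These functionals are pseudo-convex but not convex on the open convex set $\{f<0\}$. Hence the conclusion of Theorem 3.1 cannot be strengthened to convexity, and "weakly open" cannot be replaced by "open" in Theorem 5.1.

EXAMPLE 3. *Regularity cannot be omitted from Theorem 3.1.* On $L^\infty(0,1)$, take $L=0$ and $\Phi(u)=(\int_0^1u\,dx)^3$. This functional is quasi-convex, but $0$ is a stationary point which is not a minimum.

EXAMPLE 4. *The phenomenon can disappear under discretization.* Let $\Omega$ be a smooth bounded connected domain, and let $X$ consist of the real $C^1$ functions on $\bar\Omega$ which vanish on the boundary. Put

$$f(u)=\int_\Omega\Big(|\nabla u|^2+\frac\lambda2(u^2-1)^2\Big)dx,$$

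where $\lambda$ exceeds the first Dirichlet eigenvalue of $-\Delta$. Taking the potential term as $\Phi$, we are in case (a) of Theorem 4.1. The point $0$ is stationary and is not a minimum. By the Corollary in Section 4, no set $\{f<c\}$ with $c>f(0)$ is convex.

On the other hand, let $V$ be spanned by finitely many Dirichlet eigenfunctions. Its members are real analytic in $\Omega$, so by compactness $\int u^2v^2\ge\gamma\|u\|^2\|v\|^2$ on $V$ for some $\gamma>0$. Since

$$f''(u)(v,v)=\int_\Omega\big(2|\nabla v|^2+\lambda(6u^2-2)v^2\big)dx,$$

the Hessian of $f$ on $V$ is positive definite outside some ball. Let $c$ exceed the maximum of $f$ on that ball. On a segment in $V$, the function $f$ then has no interior maximum of value at least $c$. Hence all sufficiently high sublevel sets of $f$ in $V$ are convex.
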